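# A Sharp Threshold for the Optimality of Stochastic Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic implicit differentiation (Grazzi et al., 2021) rests on a solver for the fixed point of a $q$-contraction $T$ that is observed with variance at most $\sigma_1+\sigma_2\|T(w)-w\|^2$. The solver is the Krasnoselskii–Mann iteration with step-sizes at most $1/(1+\sigma_2)$. We study how much any other algorithm can gain over it, and find a threshold at $\sigma_2=q$. If $\sigma_2\le q$, explicit step-sizes in this range attain the dimension-free minimax mean square error exactly, at every horizon. If $\sigma_2>q$, and the initial distance and the horizon are large enough, no step-sizes in this range do. Even then, the possible gain is a factor $1+O((1-q)^3)$ and never exceeds $6$, uniformly in the remaining parameters.

## 1 Introduction

We consider the problem of computing $w^*\in\mathbb R^d$ such that

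$$w^*=T(w^*),\qquad T(w)=\mathbb E[\hat T(w,\zeta)],\tag{1}$$

where $T$ is a $q$-contraction and only $\hat T$ can be evaluated. The noise has an absolute and a relative part:

$$\mathbb V[\hat T(w,\zeta)]\le\sigma_1+\sigma_2\|T(w)-w\|^2.\tag{2}$$

Grazzi et al. (2021) estimate hypergradients by solving two problems of this type, a method they call stochastic implicit differentiation (SID). They bound the error of the iteration

$$w_{t+1}=w_t+\eta_t\big(\hat T(w_t,\zeta_t)-w_t\big)\tag{3}$$

for $\eta_t\le1/(1+\sigma_2)$, and recommend a phase of constant step-sizes followed by a phase of decreasing ones.

We ask how far these guarantees are from the best that any algorithm can offer. The difficulty is the second term in (2). It lets an algorithm lower the noise by querying points with a small residual, and a lower bound must account for all such strategies. We prove the following.

- For $\sigma_2\le q$ we compute the minimax error exactly. Iteration (3) attains it with a two-phase schedule that does not depend on the horizon (Theorem 3.4).
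- For $\sigma_2>q$ the restriction $\eta_t\le1/(1+\sigma_2)$ is strictly suboptimal as soon as both phases occur (Theorem 3.3).
- The loss is small. For $q\ge0.9$, no algorithm lowers the worst-case error of the two-phase schedule by more than $0.035\%$ (Theorem 3.4).

The proofs are collected in the supplementary material.

**Related Work.** Condition (2) is modelled on the analysis of SGD by Bottou et al. (2018). For $\sigma_1=0$ it is the strong growth condition (Vaswani et al., 2019). Without noise, Nemirovsky (1992) studied the complexity of linear operator equations, and Park and Ryu (2022) found the exact optimal residual for contractions.

For uniformly bounded variance, Bravo and Contreras (2024) reach accuracy $\varepsilon$ in normed spaces with $O(\varepsilon^{-2}(1-q)^{-3})$ queries. The closest work is that of Shehu (2026). It obtains the order $\sigma_1\varepsilon^{-2}(1-q)^{-2}+(1-q)^{-1}\log(R/\varepsilon)$, where $R$ is the initial distance. The first term is shown to be necessary for all adaptive methods, and the second within the anchored and Krasnoselskii–Mann class. Grimmer and Shen (2026) give exact worst-case results for SGD on smooth convex functions with bounded variance, where optimality is among step-size schedules. Our bounds allow relative noise, hold against all randomized algorithms, and lose no constant when $\sigma_2\le q$.

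Several tools are borrowed. Delaying the discovery of coordinates by Bernoulli noise comes from Arjevani et al. (2023). Hiding an instance by a random rotation, after bounding the queries, follows Woodworth and Srebro (2016) and Carmon et al. (2020). Defining the hard map through an auxiliary problem over mixtures is in the spirit of Debrunner and Flor (1964) and Drori and Taylor (2022).

**Notation.** The norm is Euclidean and $\mathbb V[X]=\mathbb E\|X-\mathbb EX\|^2$. Inequalities between vectors and the product $\odot$ act coordinatewise. For a set $B$ of coordinates, $x_B=1_B\odot x$. Table 1 lists the recurring constants.

*Table 1: Notation.*

| Symbol | Value | Meaning |
|---|---|---|
| $\mu$ | $1-q$ | Contraction gap |
| $p$ | $1/(1+\sigma_2)$ | Largest step-size in Grazzi et al. (2021) |
| $\psi(\eta)$ | $1-2\mu\eta+\mu^2\eta^2/p$ | One-step error factor |
| $Q$ | $\psi(p)=1-p(1-q^2)$ | Rate of the first phase |
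| $\bar\Delta$ | $p\sigma_1/(q\mu)$ | Error at which the phase changes |

## 2 Stochastic Fixed-Point Iterations and the Minimax Error

Fix $q\in(0,1)$ and $\sigma_1,\sigma_2,R>0$.

**Assumption 1.** The map $T\colon\mathbb R^d\to\mathbb R^d$ is $q$-Lipschitz and its fixed point satisfies $\|w^*\|\le R$. For every $w$, $\hat T(w,\zeta)$ has mean $T(w)$ and satisfies (2).

An *algorithm* queries points $w_0,\dots,w_{n-1}$, receives $\hat T(w_t,\zeta_t)$ for independent copies $\zeta_t$ of $\zeta$, and outputs $w_n$. Each $w_t$ is an arbitrary measurable function of the earlier answers and of a random seed. The algorithm knows $q,\sigma_1,\sigma_2,R$ and $n$. The minimax error is

$$\mathcal R_n=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{(T,\hat T)\text{ as in Assumption 1}}\mathbb E\|w_n-w^*\|^2 .$$

For $D\ge0$ define

$$F(D)=\min_{0\le\eta\le p}\{\psi(\eta)D+\eta^2\sigma_1\},\qquad K(D)=\min_{\eta\ge0}\{\psi(\eta)D+\eta^2\sigma_1\}.$$

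The minimizer and the value of the second problem are

$$\eta(D)=\frac{pD}{\mu D+q\bar\Delta},\qquad K(D)=(1-\mu\eta(D))D.\tag{4}$$

Hence $F(D)=K(D)$ for $D\le\bar\Delta$, and $F(D)=QD+p^2\sigma_1$ for $D\ge\bar\Delta$. Since $\psi\ge1-p>0$, both functions are increasing, and for $\alpha\in[0,1]$

$$F(\alpha D)\ge\alpha F(D),\qquad K(\alpha D)\ge\alpha K(D),\qquad K(D)\ge(1-p)D.\tag{5}$$

Our benchmark is the sequence

$$\Delta_0=R^2,\qquad\Delta_{t+1}=F(\Delta_t),$$

which decreases strictly to $0$.

> **Algorithm 1 (Two-phase iteration).** Start from $w_0=0$ and run (3) with $\eta_t=\min\{p,\eta(\Delta_t)\}$.

The upper bound is a routine sharpening of the argument of Grazzi et al. (2021).

**Theorem 2.1 (Upper bound).** *The worst-case mean square error of Algorithm 1 after $n$ steps is $\Delta_n$. For any fixed step-sizes in $[0,p]$, the worst-case error of (3) started at $0$ is at least $\Delta_n$.*

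## 3 Mean Square Error Lower Bounds

Our hard instances divide the unknown part of $w^*$ in two. One part, of squared norm $H_t$, lies on a chain of coordinates that must be discovered in order, and relative noise slows their discovery. The other part, of squared norm $D_t$, is visible through a weak signal that has to be averaged. At step $t$, an amount $J_t$ moves from the first part to the second.

**Definition 3.1.** Let $\nu=\min\{Q,\,pq(1+q)\}$. A *splitting* consists of nonnegative numbers $H_t,D_t,J_t$ such that $H_0+D_0=R^2$ and, for $t<n$,

$$J_t\le\nu H_t,\qquad H_{t+1}=QH_t-J_t,\qquad D_{t+1}=K(D_t)+J_t .$$

**Theorem 3.1 (Lower bound).** *For every splitting, $\mathcal R_n\ge H_n+D_n$. The bound already holds on instances in which $T$ has a Lipschitz Jacobian and every $\hat T(\cdot,\zeta)$ is smooth and $2(1+\sigma_2)$-Lipschitz.*

Since $Q-pq(1+q)=p(\sigma_2-q)$, the chain can be emptied in one step precisely when $\sigma_2\le q$. This is the source of the threshold. The next result bounds the cost of emptying it gradually. Put

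$$\gamma=\frac{(1-q)^3}{q^2(1+q)^2}\cdot\frac{(\sigma_2-q)_+}{\sigma_2+q}.$$

**Theorem 3.2.** *For every $n$ there is a splitting with $H_n+D_n\ge\max\{e^{-\gamma},1/6\}\,\Delta_n$. If $R^2\le\bar\Delta$, there is one with $H_n+D_n=\Delta_n$.*

Above the threshold some loss is unavoidable, because a better algorithm exists.

**Theorem 3.3 (A longer step helps).** *Suppose that $\sigma_2>q$ and $R^2>\bar\Delta>\Delta_{n-1}$. Replace the first step-size of Algorithm 1 by $p+\varepsilon$. For every sufficiently small $\varepsilon>0$, the worst-case error after $n$ steps, over all dimensions, is strictly less than $\Delta_n$.*

Together these statements give our main result.

**Theorem 3.4 (Minimax error and threshold).**

1. *If $\sigma_2\le q$ or $R^2\le\bar\Delta$, then $\mathcal R_n=\Delta_n$ for every $n$.*
2. *If $\sigma_2>q$ and $R^2>\bar\Delta$, then for every $n$*
$$\max\{e^{-\gamma},1/6\}\,\Delta_n\le\mathcal R_n\le\Delta_n,$$
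*and the last inequality is strict once $\Delta_{n-1}<\bar\Delta$.*

*In particular, for $R^2>\bar\Delta$, some fixed step-sizes in $[0,p]$ make (3), started at $0$, minimax optimal at all horizons if and only if $\sigma_2\le q$.*

*Proof.* Combine Theorems 2.1 and 3.1–3.3, noting that $\gamma=0$ when $\sigma_2\le q$. ∎

## 4 Consequences for the Solvers in SID

We now compare with Grazzi et al. (2021).

**Remark 4.1 (Constant step-size).** With $\eta=p$ and initial error $R^2$, the bound in their Theorem 4.1 equals $\Delta_n$ as long as $\Delta_{n-1}\ge\bar\Delta$. For $\sigma_2\le q$, no algorithm improves it in that range. They propose to end the first phase near the error $p\sigma_1/(1-q^2)$. Algorithm 1 ends it earlier, at an error that is $(1+q)/q$ times larger.

Without absolute noise the first phase never ends, and their bound is exact for all $\sigma_2$.

**Corollary 4.1.** *If $\sigma_1=0$ and $\sigma_2>0$, then $\mathcal R_n=Q^nR^2$ for every $n$.*

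**Remark 4.2 (Decreasing step-sizes).** From (4),

$$\frac1{K(D)}=\frac1D+\frac{\mu^2}{\sigma_1+\sigma_2\mu^2D}.$$

Theorem 2.1 and the splitting with $H_0=0$ therefore give $n\mathcal R_n\to\sigma_1/\mu^2$. The smallest constant that their Theorem 4.2 can deliver is $4\sigma_1/(1-q^2)^2$. It can thus be improved by the factor $4/(1+q)^2$, and by no more.

**Remark 4.3 (Hypergradients).** Take an instance from Theorem 3.1, the lower-level map $\hat\Phi(w,\lambda,\zeta)=\hat T(w,\zeta)$ and the upper-level objective $E(w,\lambda)=\langle w,\lambda\rangle$. The hypergradient is $w^*$, and SID returns the output of its lower-level solver. So our lower bounds also hold for SID with any lower-level solver that uses only $n$ evaluations of $\hat\Phi$.

## 5 Conclusions and Future Work

Under (2), the plain stochastic iteration is exactly minimax optimal for $\sigma_2\le q$, and is optimal up to a factor $1+O((1-q)^3)$ beyond that point. We have not found the exact value of $\mathcal R_n$ in the second case of Theorem 3.4. Our instances are high-dimensional, are not designed to be gradient maps, and are queried with a fresh sample each time. The lower bounds therefore leave room for gains from low dimension, from gradient structure, or from reusing samples.

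---

# Supplementary Material

Appendix A proves the results in the order in which they were stated. Appendix B records two standard facts.

## A Main Proofs

### A.1 Proofs of Section 2

Along (3), write

$$e_t=w^*-w_t,\qquad r_t=T(w_t)-w_t,\qquad k_t=r_t-\mu e_t,$$

so that $T(w_t)=qw_t+\mu w^*+k_t$. Squaring the contraction inequality for the pairs $(w_t,w^*)$ and $(w_t,w_{t+1})$ gives

$$\|k_t\|^2\le2q\langle k_t,e_t\rangle,\qquad\|k_t-k_{t+1}\|^2\le2q\langle k_t-k_{t+1},e_t-e_{t+1}\rangle.\tag{6}$$

Put $m_t=\mathbb E\|e_t\|^2$, $a_t=\mathbb E\langle k_t,e_t\rangle$ and $s_t=2qa_t-\mathbb E\|k_t\|^2$. By (6), $a_t\ge0$ and $s_t\ge0$. Moreover,

$$\mathbb E\langle e_t,r_t\rangle=\mu m_t+a_t,\qquad\mathbb E\|r_t\|^2=\mu^2m_t+2a_t-s_t .$$

By (2), $m_{t+1}\le m_t-2\eta_t\mathbb E\langle e_t,r_t\rangle+\eta_t^2\,\mathbb E\|r_t\|^2/p+\eta_t^2\sigma_1$. That is,

$$m_{t+1}\le\psi(\eta_t)m_t+\eta_t^2\sigma_1-2\eta_t\Big(1-\frac{\eta_t}p\Big)a_t-\frac{\eta_t^2}{p}s_t.\tag{7}$$

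**Proof of Theorem 2.1.** For $\eta_t\le p$ the last two terms of (7) can be dropped. Induction then gives $m_n\le\Delta_n$ for Algorithm 1.

Conversely, take $T(w)=qw+\mu w^*$ with $\|w^*\|=R$, and noise that attains equality in (2). For step-sizes in $[0,p]$ we get $m_{t+1}=\psi(\eta_t)m_t+\eta_t^2\sigma_1\ge F(m_t)$, so $m_n\ge\Delta_n$. ∎

### A.2 Proofs of Section 3

#### Proof of Theorem 3.1

Fix a splitting. The proof has five steps.

**Step 1: the coordinates.** At time $t$, each coordinate will be *dormant* ($Z_t$), *active* ($A_t$) or *passive* ($P_t$). We first assign these labels on an interval.

**Lemma A.1.** *There are measurable partitions $[0,R^2)=Z_t\cup A_t\cup P_t$, $0\le t\le n$, with $Z_t$ decreasing, $P_t$ increasing and $|P_0|=D_0$, such that $u_t(\omega)=(1-p)^{\#\{s<t:\ \omega\in A_s\}}$ satisfies*

$$|Z_t|=q^2H_t,\quad\int_{A_t}u_t=(1-q^2)H_t,\quad\int_{P_{t+1}\setminus P_t}u_{t+1}=J_t,\quad\int_{P_{t+1}\cap A_t}u_{t+1}\le\mu J_t .$$

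*Proof.* At time $0$ use sets of lengths $q^2H_0$, $(1-q^2)H_0$ and $D_0$. Given the partition at time $t$, let

$$L=\int_{A_t}u_{t+1}=(1-p)(1-q^2)H_t,\qquad l=\min\{L,\mu J_t\},\qquad a=(1-q^2)H_{t+1}-(L-l).$$

If $l=L$, then clearly $a\ge0$. Otherwise $a=q\mu\,(pq(1+q)H_t-J_t)$, which is nonnegative because $J_t\le\nu H_t$.

Make passive a subset of $A_t$ on which $u_{t+1}$ has integral $l$, and keep the rest of $A_t$ active. On $Z_t$ we have $u_{t+1}=1$. Divide $Z_t$ into a passive, an active and a dormant set, of lengths $J_t-l$, $a$ and $q^2H_{t+1}$. This is possible because these lengths sum to $QH_t-L=q^2H_t$. All four properties follow. ∎

The partitions cut the interval into finitely many cells. Let $N$ be a large integer. Replace each cell of length $c>0$ by $N$ coordinates with the same labels, and set $\theta_j=\sqrt{c/N}$ on them. Add $N$ *noise coordinates*, which are always passive and have $\theta_j=0$.

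This defines $\theta\in\mathbb R^{d_0}$ with $d_0=O(N)$ and $\|\theta\|=R$. From now on $Z_t,A_t,P_t$ denote sets of coordinates. Put

$$\bar h_t=\theta_{A_t}+\mu\theta_{P_t}.$$

**Step 2: the contraction.** The next lemma is the core of the construction. If a query vanishes on the dormant coordinates and on enough active ones, its image vanishes on the dormant coordinates. It does not matter which active coordinates are missing, or what values the others take.

**Lemma A.2.** *There is a $q$-contraction $T_0$ of $\mathbb R^{d_0}$ with fixed point $\theta$ and the following property. Let $t<n$, $B\subseteq A_t$, $x\in\mathbb R^{d_0}$ and $\delta=((1-q^2)H_t-\|\theta_B\|^2)_+$. Then there are a probability vector $(\pi_s)_{s\le t}$ and a vector $h$ such that*

$$0\le h\le\sum_{s\le t}\pi_s\bar h_s,\qquad\|T_0(x)-qx-h\|^2\le2R\|x_{B\cup Z_t}\|+2\sqrt\delta\,\|x\|.$$

*Proof.* Call $\sum_j\chi_j\theta_j^2$ the *mass* of a vector $\chi$. For $s<n$ define

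$$\bar k_s=\bar h_s-\mu\theta=q\theta_{A_s}-\mu\theta_{Z_s},\qquad c_s=2q\theta-\bar k_s,$$

$$\mathcal B_s=\{q\,\chi\odot\theta-\mu\theta_{Z_s}:\ 0\le\chi\le1_{A_s},\ \chi\text{ has mass }(1-q^2)H_s\},$$

and let $\mathcal B_n=\{0\}$. These sets are compact and convex, and they are nonempty by Lemma A.1. For $s<n$, every $k\in\mathcal B_s$ satisfies $-\mu\theta\le k\le\bar k_s$ and

$$\langle k,c_s\rangle=q^2(1-q^2)H_s-\mu(1+q)q^2H_s=0.\tag{8}$$

Let $\mathcal C$ be the compact convex set of all $z=(\pi_s,k_s)_{s=0}^n$ such that $\pi$ is a probability vector and $k_s\in\pi_s\mathcal B_s$. Write $k(z)=\sum_sk_s$. For $k\in\mathcal B_s$, let $[s,k]$ be the element with $\pi_s=1$ and $k_s=k$. These elements have convex hull $\mathcal C$. Define

$$g_x(z',z)=\big\langle k(z')-k(z),\,2q(\theta-x)-k(z)\big\rangle-\sum_{0\le s<i\le n}\big(\pi_s\langle k'_i,c_s\rangle-\pi'_s\langle k_i,c_s\rangle\big).$$

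The last sum is antisymmetric in $(z',z)$. Therefore

$$g_x(z',z)+g_{x'}(z,z')=\|q(x'-x)+k(z')-k(z)\|^2-q^2\|x'-x\|^2.\tag{9}$$

By Lemma B.1 there is $z_x\in\mathcal C$ with $g_x(\cdot,z_x)\le0$ on $\mathcal C$. Set

$$T_0(x)=qx+\mu\theta+k(z_x).$$

By (9), $T_0$ does not depend on the choice of $z_x$ and is $q$-Lipschitz. Since $g_\theta(\cdot,[n,0])=0$, we have $T_0(\theta)=\theta$.

Now fix $t,B,x$. Let $\mathcal C_t\subseteq\mathcal C$ be the set where $\pi_s=0$ for all $s>t$. By Lemma B.1, choose $z\in\mathcal C_t$ with $g_x(\cdot,z)\le0$ on $\mathcal C_t$. The vector

$$f=\sum_{s\le t}\pi_s\bar k_s-k(z)$$

is nonnegative and vanishes on $Z_t$. Let $i\ge t$ and $k'\in\mathcal B_i$. The last sum in $g_x([i,k'],z)$ equals $\sum_{s\le t}\pi_s\langle k',c_s\rangle$, where we use (8) if $i=t$. Hence

$$g_x([i,k'],z)=\langle k',f-2qx\rangle-\langle k(z),2q(\theta-x)-k(z)\rangle.\tag{10}$$

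Suppose that $i>t$. We compare $k'$ with a suitable $k''\in\mathcal B_t$. Let $\chi'$ be the weight vector that defines $k'$, with $\chi'=0$ if $i=n$. Since $H_i\le H_t$, the mass of $\chi'_{A_t}$ is at most $(1-q^2)H_t$. Increase the entries of $\chi'_{A_t}$ towards $1$ until this mass is reached, first on $B$, and on $A_t\setminus B$ only after $B$ is saturated. The mass added outside $B$ is at most $\delta$. Let $k''\in\mathcal B_t$ be the resulting element.

The vector $k''-k'$ vanishes on $P_t$, is nonnegative on $A_t$, and has norm at most $R$. Its restriction to $A_t\setminus B$ has norm at most $\sqrt\delta$. Using (10), $g_x([t,k''],z)\le0$ and $\langle k''-k',f\rangle\ge0$, we obtain

$$g_x([i,k'],z)\le\langle k'-k'',f-2qx\rangle\le2q\langle k''-k',x\rangle\le2R\|x_{B\cup Z_t}\|+2\sqrt\delta\|x\|.$$

As $g_x(\cdot,z)$ is affine and nonpositive on $\mathcal C_t$, this bound holds on all of $\mathcal C$. By (9) with $x'=x$ and $z'=z_x$, it also bounds $\|k(z_x)-k(z)\|^2$. The vector $h=\mu\theta+k(z)$ has the required properties. ∎

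**Step 3: the oracle.** Let $\omega$ have a smooth density supported in the ball of radius $1/N$, and put

$$T_1(x)=\theta+\mathbb E[T_0(x+\omega)-T_0(\theta+\omega)].$$

This is a smooth $q$-contraction with Lipschitz Jacobian and fixed point $\theta$. It satisfies $\|T_1(x)-T_0(x)\|\le2/N$ and $\|T_1(x)\|\le q\|x\|+2R$.

Let $\zeta=(\epsilon,\xi)$ have independent entries. Those of $\epsilon$ are Bernoulli$(p)$. Those of $\xi$ are uniform on $\{\pm\sqrt{\sigma_1/N}\}$ on the noise coordinates, and zero elsewhere. Define

$$\hat T_1(x,\zeta)=x+p^{-1}\epsilon\odot(T_1(x)-x)+\xi .$$

This has mean $T_1(x)$ and variance $\sigma_1+\sigma_2\|T_1(x)-x\|^2$, and it is $2/p$-Lipschitz in $x$.

Let $d=N^2$, and let $U$ consist of the first $d_0$ columns of a uniformly random orthogonal $d\times d$ matrix $O$. Put $R'=(2R+1)/\mu$ and $\Pi(w)=\phi(\|w\|)w/\|w\|$. Here $\phi$ is smooth, $0\le\phi'\le1$, $\phi(s)=s$ for $s\le R'$, and $\phi$ is constant beyond $R'+1$. Then $\Pi$ is nonexpansive, fixes the ball of radius $R'$ pointwise, and has norm at most $R'+1$. Our instance is

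$$T(w)=UT_1(U^\top\Pi(w)),\qquad\hat T(w,\zeta)=U\hat T_1(U^\top\Pi(w),\zeta).$$

The map $T$ is a $q$-contraction with $w^*=U\theta$. Also $\|T(w)\|\le q(R'+1)+2R\le R'$, so $\Pi(T(w))=T(w)$. For $x=U^\top\Pi(w)$ this gives

$$\|T_1(x)-x\|\le\|\Pi(T(w))-\Pi(w)\|\le\|T(w)-w\|.$$

Thus Assumption 1, and the regularity claimed in the theorem, hold for every $U$.

**Step 4: queries stay near the span of the answers.** For each $N$ fix any algorithm, and write

$$x_t=U^\top\Pi(w_t),\qquad r_t=T_1(x_t)-x_t,\qquad y_t=\hat T_1(x_t,\zeta_t)=x_t+p^{-1}\epsilon_t\odot r_t+\xi_t .$$

These vectors have norm at most $C$, where $C$ denotes constants that do not depend on $N$. Below, $o(1)$ is a scalar or vector whose norm tends to zero in probability as $N\to\infty$.

Let $\mathcal F_t$ be generated by $O$, the seed of the algorithm, and $\zeta_0,\dots,\zeta_{t-1}$. Let $a,b$ be $\mathcal F_t$-measurable with $\|a\|_\infty\le C/\sqrt N$ and $\|b\|\le C$. For a fixed function $\varphi$ on $\{0,1\}$, applied coordinatewise,

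$$\langle\varphi(\epsilon_t)\odot a,b\rangle=\big(p\varphi(1)+(1-p)\varphi(0)\big)\langle a,b\rangle+o(1),\qquad\langle\xi_t,b\rangle=o(1),\tag{11}$$

because the conditional variances are $O(1/N)$. The second relation remains true if $b$ also depends on $\epsilon_t$.

**Lemma A.3.** *For $t\le n$ we have $x_t=\sum_{s<t}\alpha_{t,s}y_s+o(1)$, where $|\alpha_{t,s}|\le C$ with probability tending to one.*

*Proof.* Condition on the seed and on all the $\zeta_s$. The run then depends on $O$ only through the successive products $O^\top\Pi(w_s)$ and $Uy_s$. Let

$$L_t=\operatorname{span}\{\Pi(w_s),Uy_s:s<t\}.$$

Let $b_t$ be the normalized component of $\Pi(w_t)$ orthogonal to $L_t$, with $b_t=0$ if that component vanishes. By Lemma B.2, $\mathbb E\|U^\top b_t\|^2\le d_0/(d-2n)$. Hence $\delta^2:=\sum_t\|U^\top b_t\|^2=o(1)$.

The nonzero $b_t$ are orthonormal. By induction, $\Pi(w_t)=Uy+b$ with $y\in\operatorname{span}\{y_s:s<t\}$ and $b\in\operatorname{span}\{b_s:s\le t\}$. We have $\|U^\top b\|\le\delta\|b\|$ and

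$$(1-\delta^2)\|b\|^2\le\|(I-UU^\top)b\|^2\le\|\Pi(w_t)\|^2\le(R'+1)^2 .$$

Therefore $x_t=y+U^\top b=y+o(1)$.

It remains to bound the coefficients of $y$. By (11), $\langle\xi_i,y_s\rangle=o(1)$ for $s<i$, and $\langle\xi_i,y_i\rangle=\sigma_1+o(1)$. So the matrix $(\langle\xi_i,y_s\rangle)_{i,s<t}$ is within $o(1)$ of a triangular matrix with bounded entries and diagonal $\sigma_1>0$. With probability tending to one, its inverse and the numbers $\langle\xi_i,y\rangle$ are bounded. The same then holds for the coefficients. ∎

**Step 5: a direction that the algorithm has not found.** Let $W_t$ be the set of coordinates that have not been sampled while active:

$$W_t=\{j:\ \epsilon_{s,j}=0\text{ for all }s<t\text{ with }j\in A_s\}.$$

Put

$$B_t=W_t\cap A_t,\qquad V_t=B_t\cup Z_t,\qquad M_t=W_{t+1}\cap(P_{t+1}\setminus P_t).$$

Then $V_t\cap W_{t+1}$ is the disjoint union of $V_{t+1}$ and $M_t$. Lemma A.1 and the law of large numbers give

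$$\begin{aligned}\|\theta_{B_t}\|^2&=(1-q^2)H_t+o(1),&\|\theta_{V_t}\|^2&=H_t+o(1),\\ \|\theta_{M_t}\|^2&=J_t+o(1),&\|\theta_{M_t\cap A_t}\|^2&\le\mu J_t+o(1).\end{aligned}\tag{12}$$

*The chain.* We show by induction on $t$ that

$$(x_t)_{V_t}=o(1)\quad(t\le n),\qquad(y_t)_{V_t\cap W_{t+1}}=o(1)\quad(t<n).\tag{13}$$

The first relation follows from Lemma A.3, since $V_t\subseteq V_s\cap W_{s+1}$ for $s<t$. Lemma A.2 with $B=B_t$ and (12) then yield

$$r_t=h_t-\mu x_t+o(1),\qquad0\le h_t\le\sum_{s\le t}\pi_s\bar h_s.\tag{14}$$

The vector $h_t$ vanishes on $Z_t$, so $(y_t)_{Z_t}=o(1)$. On $B_t\cap W_{t+1}$ we have $y_t=x_t$. This proves (13).

*The passive part.* We construct $\mathcal F_t$-measurable vectors $v_t$. Each is supported on $P_t$, is nonnegative outside the noise coordinates, has $\|v_t\|_\infty\le C/\sqrt N$, and satisfies

- (a) $\langle v_t,y_s\rangle=o(1)$ for $s<t$;
- (b) $\langle v_t,\theta\rangle=D_t+o(1)$;
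- (c) $\|v_t\|^2\le D_t+o(1)$;
- (d) $\langle v_t,\bar h_s\rangle\le\mu D_t+o(1)$ for every $s\le n$.

Take $v_0=\theta_{P_0}$. Given $v_t$, let $\eta=\eta(D_t)$ and $\kappa=\mu\eta/p\in[0,1)$, and set

$$v_{t+1}=(1-\kappa\epsilon_t)\odot v_t-\beta\xi_t+\theta_{M_t},\qquad\beta=(1-\kappa)\langle v_t,r_t\rangle/\sigma_1 .$$

Since $|\beta|\le C$, the conditions on the support, the sign and the sup norm are preserved.

By (a) and Lemma A.3, $\langle v_t,x_t\rangle=o(1)$. The sign condition, (14) and (d) then give

$$-o(1)\le\langle v_t,r_t\rangle\le\mu D_t+o(1).$$

By (4), $(1-\kappa)\mu D_t/\sigma_1=\eta$. Hence $|\beta|\le\eta+o(1)$. We now verify (a)–(d) at time $t+1$, using (11)–(13).

For (a), note that $\langle\theta_{M_t},y_s\rangle=o(1)$ for $s\le t$. If $s<t$, then $\langle v_{t+1},y_s\rangle=(1-\mu\eta)\langle v_t,y_s\rangle+o(1)=o(1)$. For $s=t$, the choice of $\beta$ gives

$$\langle v_{t+1},y_t\rangle=(1-\mu\eta)\langle v_t,x_t\rangle+(1-\kappa)\langle v_t,r_t\rangle-\beta\sigma_1+o(1)=o(1).$$

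For (b) and (c), (4) gives

$$\langle v_{t+1},\theta\rangle=(1-\mu\eta)D_t+J_t+o(1)=D_{t+1}+o(1),$$

$$\|v_{t+1}\|^2=\psi(\eta)\|v_t\|^2+\beta^2\sigma_1+J_t+o(1)\le D_{t+1}+o(1).$$

For (d), we have $\langle v_{t+1},\bar h_s\rangle=(1-\mu\eta)\langle v_t,\bar h_s\rangle+\langle\theta_{M_t},\bar h_s\rangle+o(1)$. So it suffices to show that $\langle\theta_{M_t},\bar h_s\rangle\le\mu J_t+o(1)$. If $s>t$, then $M_t\subseteq P_s$ and this inner product is $\mu\|\theta_{M_t}\|^2$. If $s\le t$, then $M_t\cap P_s=\emptyset$ and $M_t\cap A_s\subseteq M_t\cap A_t$, so it is at most $\|\theta_{M_t\cap A_t}\|^2$. In both cases (12) gives the bound.

*Conclusion.* Let $v=v_t+\theta_{V_t}$, a sum of two vectors with disjoint supports. Then

$$\langle v,\theta-x_t\rangle=H_t+D_t+o(1),\qquad\|v\|^2\le H_t+D_t+o(1).$$

By the nonexpansiveness of $U^\top\Pi$ and the Cauchy–Schwarz inequality,

$$\|w_t-w^*\|^2\ge\|x_t-\theta\|^2\ge H_t+D_t-o(1)\qquad(t\le n).\tag{15}$$

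The worst-case error is at least the average error over $U$, and the sequence of algorithms was arbitrary. Taking $t=n$ and letting $N\to\infty$ proves the theorem. ∎

#### Proof of Theorem 3.2

Write $\Sigma_t=H_t+D_t$, so that $\Sigma_{t+1}=QH_t+K(D_t)$. If $R^2\le\bar\Delta$, the splitting with $H_0=0$ has $\Sigma_t=\Delta_t$. Assume from now on that $R^2>\bar\Delta$, and choose

$$D_0=\bar\Delta,\qquad J_t=\min\{\bar\Delta-K(D_t),\ \nu H_t\}\quad(t\ge0).$$

Then $D_t\le\bar\Delta$ for all $t$. Moreover, $\Sigma_{t+1}=F(\Sigma_t)$ whenever $D_t=\bar\Delta$ or $H_t=0$.

*The case $\sigma_2\le q$.* Here $\nu=Q$, so one of these two conditions holds at every time. Hence $\Sigma_n=\Delta_n$.

*The factor $e^{-\gamma}$ for $\sigma_2>q$.* Now $\nu=pq(1+q)$. Put

$$a=1-p\mu=p(\sigma_2+q),\qquad b=Q-\nu=p(\sigma_2-q).$$

Let $\tau$ be the first time at which $\nu H_\tau<\bar\Delta-K(\bar\Delta)=p\mu\bar\Delta$. We have $D_t=\bar\Delta$ for $t\le\tau$, and $J_t=\nu H_t$ for $t\ge\tau$. Since $K(D)\ge aD$ on $[0,\bar\Delta]$, it follows that

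$$H_\tau<\frac{\mu\bar\Delta}{q(1+q)},\qquad H_{\tau+i}=b^iH_\tau,\qquad D_{\tau+i}\ge a^i\bar\Delta .$$

Let $t=\tau+i$ and $\eta=\eta(D_t)$. By (4), $p\ge\eta\ge pD_t/\bar\Delta\ge pa^i$. Using this $\eta$ in the definition of $F(\Sigma_t)$ gives

$$F(\Sigma_t)-\Sigma_{t+1}\le(\psi(\eta)-\psi(p))H_t\le2\mu p(1-a^i)b^iH_\tau .$$

Also $\Sigma_{t+1}\ge a^{i+1}\bar\Delta$. Thus $\Sigma_{t+1}\ge e^{-\ell_i}F(\Sigma_t)$, where

$$\ell_i=\frac{2\mu^2p}{aq(1+q)}\big((b/a)^i-b^i\big).$$

Summing the geometric series,

$$\sum_{i\ge0}\big((b/a)^i-b^i\big)=\frac a{2pq}-\frac1{p(1+q)}=\frac{\mu b}{2pq(1+q)} .$$

So $\sum_i\ell_i=\gamma$, and (5) gives $\Sigma_n\ge e^{-\gamma}\Delta_n$ by induction.

*The factor $1/6$ for $\sigma_2>q$.* If $q\ge1/2$, then $\gamma\le2/9$ and we are done. Let $q<1/2$, and let $m$ be the first time with $\Delta_m\le\bar\Delta$. For $t\le m$,

$$\frac{2q\bar\Delta}{1+q}\le a\bar\Delta\le\Delta_t\le Q^tR^2+\frac{p^2\sigma_1}{1-Q}=Q^tR^2+\frac{q\bar\Delta}{1+q},$$

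so $Q^tR^2\ge\Delta_t/2$. If $n\le m$, the splitting with $D_0=0$ and $J\equiv0$ suffices.

If $n>m$, it is enough to arrange $D_m\ge Q^mR^2/3$. Indeed, then $D_m\ge\Delta_m/6$, and taking $J_t=0$ for $t\ge m$ gives $D_n\ge\Delta_n/6$ by (5). Let $i=\lceil\sigma_2/q\rceil\le2\sigma_2/q$, and note that

$$\big((1-p)/Q\big)^i=(1+q^2/\sigma_2)^{-i}\ge e^{-2q}.$$

If $m\le i$, take $H_0=0$. Then (5) gives $D_m\ge(1-p)^mR^2\ge e^{-1}Q^mR^2$.

If $m>i$, take $D_0=0$, $J_t=0$ for $t<m-i$, and $J_t=\nu H_t$ for $m-i\le t<m$. Using (5), $1-p-b=pq$ and $b/(1-p)=1-q/\sigma_2$, we get

$$D_m\ge Q^{m-i}R^2\,\nu\,\frac{(1-p)^i-b^i}{pq}\ge(1+q)e^{-2q}(1-e^{-1})\,Q^mR^2\ge\frac{Q^mR^2}3 .\qquad∎$$

#### Proof of Theorem 3.3

We use the notation of Appendix A.1. The hypotheses force $n\ge2$ and $\eta_{n-1}<p$. For $\varepsilon\le1$, (6) and (7) show that $m_t,a_t,s_t$ are bounded uniformly over all instances.

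The derivative of $\psi(\eta)R^2+\eta^2\sigma_1$ at $\eta=p$ is $-2q\mu(R^2-\bar\Delta)$. Unrolling (7) with $\eta_0=p+\varepsilon$ therefore gives

$$m_n\le\Delta_n+2\Gamma\varepsilon\big(a_0-q\mu(R^2-\bar\Delta)\big)+C\varepsilon^2-c\Big(a_{n-1}+\sum_{t<n}s_t\Big).$$

Here $\Gamma=\prod_{t=1}^{n-1}\psi(\eta_t)$, $C$ and $c$ are positive and depend neither on the instance nor on $\varepsilon$.

Suppose that the theorem is false. Then there are $\varepsilon\to0$ and corresponding instances with $m_n\ge\Delta_n-\varepsilon^2$. Along this sequence,

$$a_{n-1}\to0,\qquad s_t\to0\ \ (t<n),\qquad\liminf a_0\ge q\mu(R^2-\bar\Delta)>0.\tag{16}$$

Assume that $a_{t+1}\to0$ for some $t\le n-2$. Then $\mathbb E\|k_{t+1}\|^2\to0$ by (6). Take expectations in the second inequality of (6). The terms containing $k_{t+1}$ vanish in the limit by Cauchy–Schwarz, and the conditional mean of $e_t-e_{t+1}$ is $\eta_tr_t$. Hence

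$$\mathbb E\|k_t\|^2\le2q\eta_t\,\mathbb E\langle k_t,r_t\rangle+o(1).$$

We have $\mathbb E\|k_t\|^2=2qa_t-s_t$ and $\mathbb E\langle k_t,r_t\rangle=(1+q)a_t-s_t$. So the last display reads

$$\big(1-\eta_t(1+q)\big)a_t\le o(1).$$

The condition $\sigma_2>q$ means that $p(1+q)<1$, and therefore $a_t\to0$. Backward induction from $a_{n-1}\to0$ gives $a_0\to0$, which contradicts (16). ∎

### A.3 Proofs of Section 4

**Proof of Corollary 4.1.** The upper bound is (7) with $\eta_t=p$. For the lower bound, fix $0<\sigma_2'<\sigma_2$ and put

$$\delta=q^{2n}R^2/2,\qquad\sigma_1'=(\sigma_2-\sigma_2')\mu^2\delta .$$

Take the instance of Theorem 3.1 for the parameters $(\sigma_1',\sigma_2')$ and the splitting with $D_0=0$ and $J\equiv0$. Then $H_t=(Q')^tR^2\ge2\delta$, where $Q'$ is the rate that corresponds to $\sigma_2'$.

Modify the oracle so that it returns $T(w)$ exactly whenever $\|w-w^*\|^2\le\delta$. Elsewhere $\|T(w)-w\|^2\ge\mu^2\delta$, so the modified oracle satisfies (2) with parameters $(0,\sigma_2)$. By (15), the probability that any query enters the modified region tends to zero. So (15) holds for the modified oracle as well, and $\mathcal R_n\ge(Q')^nR^2$. Let $\sigma_2'\uparrow\sigma_2$. ∎

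## B Standard Lemmas

**Lemma B.1 (Fan, 1972).** *Let $\mathcal C$ be a nonempty compact convex subset of a Euclidean space. Let $g\colon\mathcal C\times\mathcal C\to\mathbb R$ be continuous and concave in its first argument, with $g(z,z)=0$ for all $z$. Then there is $z\in\mathcal C$ such that $g(z',z)\le0$ for all $z'\in\mathcal C$.*

The next fact is the usual conditioning property of Haar matrices; see, for example, Rangan et al. (2019).

**Lemma B.2.** *Let $O$ be a uniformly random orthogonal matrix. Suppose that finitely many products $Oa$ or $O^\top b$ are revealed, each vector being chosen as a function of the earlier results. Let $L$ be the span of all the vectors $Oa$ and $b$ involved. Conditionally on the results, the restriction of $O^\top$ to $L^\perp$ is a uniformly random isometry onto $(O^\top L)^\perp$.*

*Proof.* Use induction on the number of products. Given the past, the next product reveals the image or the preimage of at most one fixed unit vector under the remaining uniform isometry. By invariance of the Haar measure, conditioning on this information leaves a uniform isometry between the orthogonal complements. ∎
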